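\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title[Optimal panels for poverty indices]{Optimal Panels for Time-Dependent Poverty Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a panel of $n$ households can follow the poverty indices of a population at all dates. Mobility is restricted by the hypothesis of Lo and Sall: the Spearman correlation between two dates is $1-O(|t-s|^{1+r})$, with $0<r\le 1$. With survey weights, the best worst-case error has exact order $n^{-(2+r)/2}$ for the poverty gap and the Shorrocks--Thon index, $n^{-(4+r)/6}$ for the headcount, Sen and Kakwani indices, and $n^{-(2+r)/(3+r)}$ for all indices at once. Equal weights are worse by a power of $n$, and we find their exact orders too. All the rates are attained by unbiased sampling designs. At $r=0$ the worst-case error no longer tends to zero.
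\end{abstract}

\maketitle

Since Sen \cite{sen}, poverty has been measured by indices that combine the number of the poor, their income shortfalls and their ranks; see Zheng \cite{zheng} for a survey. Most of these are cases of the General Poverty Index (GPI). Lo and Sall \cite{ls} studied the GPI when the same households are observed in continuous time, and represented its error by empirical processes. Their hypothesis (HP7) limits the speed at which households exchange ranks. That work and its continuations \cite{lsm,lkd} concern independently drawn households, for which the error is of order $n^{-1/2}$ even at a single date.

The households of a panel need not be drawn independently. At one date, $n$ evenly spaced quantiles reproduce the usual indices to within $O(1/n)$. Mobility then destroys the even spacing. We ask how much of the gain can be kept: \emph{under (HP7), how accurate is the best panel of $n$ households over the whole period?} We find the exact order, with no logarithmic gap, for each classical index and for the whole GPI family.

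To our knowledge this question has not been studied. The closest results belong to survey sampling and to discrepancy theory. The cube method of Deville and Till\'e \cite{dt} balances a sample on finitely many variables. Smirnov and Vershynin \cite{sv} turn a random sample in $\mathbb R^d$ into a low-discrepancy set, which in our setting covers a fixed number of dates. Matou\v sek's theorem \cite{mat} gives approximations with error $O(n^{-1/2-1/(2d)})$ for set systems whose shatter function has degree $d>1$. De Carufel et al.\ \cite{kin} use shatter functions for points moving on polynomial trajectories of bounded degree. Luo and Xu \cite{lx} balance independent fractional Brownian paths by signs. Hypothesis (HP7) is only a second moment bound. It gives no control of the shatter function and allows small groups to move very fast. This is why weighted and equally weighted panels turn out to have different rates.

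We now fix the notation. The population is a probability space $(\Omega,P)$ and the period is $[0,1]$. The income of a household is $Y(t)=G_t^{-1}(U(t))$. The quantile function $G_t^{-1}:[0,1]\to[0,\infty]$ is continuous and strictly increasing, and the rank $U(t)$ is uniform on $[0,1]$ and has continuous paths. For a poverty line $Z(t)>0$, put
\[
p_t=G_t(Z(t)),\qquad g(t,u)=\bigl(1-G_t^{-1}(u)/Z(t)\bigr)_+ .
\]
A \emph{panel} of size $n$ is a probability measure $Q=\sum_{i=1}^n q_i\delta_{\omega_i}$ on $\Omega$. Neither the households nor the weights change with time. The panel is \emph{self-weighting} if all $q_i=1/n$. With $F_t(u)=Q(U(t)\le u)$ and $\hat p_t=F_t(p_t)$, the GPI with rank weight $c$ and deprivation function $d$ is
\begin{equation}\label{gpi}
J(Q,t)=\int_0^{\hat p_t}c(\hat p_t,s)\,d\bigl(g(t,F_t^{-1}(s))\bigr)\,ds .
\end{equation}
It depends only on the line and on the incomes and weights of the panel. For $Q=P$ it is the exact GPI of \cite{ls}, whose denominator is a function of $p_t$ and has been absorbed into $c$.

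The headcount ratio has $c=d=1$. With $d(x)=x$ we get the poverty gap for $c=1$, the Shorrocks--Thon index for $c(x,s)=2(1-s)$, and the Kakwani index of order $k\ge1$ for $c(x,s)=(k+1)(1-s/x)^k$. Sen's index is the case $k=1$. The quantity to be made small is
\[
\err(Q,J)=\sup_{0\le t\le 1}|J(Q,t)-J(P,t)| .
\]

\section{Fundamental Theorems}

Fix $0<r\le1$, $\beta>0$ and $K<\infty$. We use the following hypotheses.

\begin{itemize}
\item[(H1)] $\mathbb E(U(t)-U(s))^2\le K|t-s|^{1+r}$ for all $s,t$.
\item[(H2)] $\beta\le p_t<1$, and the functions $p_t$ and $g(t,u)$ are $K$-Lipschitz.
\item[(H3)] The function $d:[0,1]\to[0,1]$ is continuous and nondecreasing. The gradient of $W(x,y)=\int_0^y c(x,s)\,ds$ is bounded by $K$ and $K$-Lipschitz on $\{\beta/2\le x\le1,\ 0\le y\le x\}$.
\end{itemize}

\noindent Since $\mathbb E(U(t)-U(s))^2=2(\frac13-\mathbb E\,U(t)U(s))$, (H1) is (HP7) of \cite{ls} up to the value of the constant. For $r>1$ it would force the ranks to be constant. All the indices named above satisfy (H3) for large $K$.

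Call an index satisfying (H3) \emph{regular} if $d$ is $K$-Lipschitz. Call it \emph{smooth} if, in addition, $d(0)=0$ and $c(x,s)$ does not depend on $x$. The poverty gap and the Shorrocks--Thon index are smooth. The headcount, Sen and Kakwani indices are regular but not smooth. Define the exponents $e_1,e_2,e_3$ by
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|ccc}
 & e_1 & e_2 & e_3\\ \hline
\text{weighted panels} & \dfrac{2+r}{2} & \dfrac{4+r}{6} & \dfrac{2+r}{3+r}\\
\text{self-weighting panels} & \dfrac{3+2r}{4+2r} & \dfrac{5+2r}{8+2r} & \dfrac{5+2r}{8+2r}
\end{array}
\]

\begin{theorem}\label{up}
Assume (H1) and (H2). Fix a finite set $\mathcal J$ of regular indices and a row of the table. For all large $n$ there is a random panel $Q$ of size $n$ and of that kind, with $\mathbb EQ=P$, for which the following hold with probability one:
\begin{enumerate}
\item $\err(Q,J)\le Cn^{-e_1}$ for every smooth $J\in\mathcal J$;
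\item $\err(Q,J)\le Cn^{-e_2}$ for every $J\in\mathcal J$;
\item $\err(Q,J)\le Cn^{-e_3}$ for every index $J$ satisfying (H3).
\end{enumerate}
The constant $C$ and the threshold for $n$ depend only on $r,\beta,K$ and $\#\mathcal J$.
\end{theorem}

\begin{theorem}\label{low}
All six exponents are optimal. Fix $r$, a row of the table, and one of the statements below, together with its index in the first two cases. There are $K,\kappa>0$ such that, for every large $n$, some population satisfies (H1) and (H2) with $\beta=1/4$, and the statement holds for every panel $Q$ of size $n$ and of that kind:
\begin{enumerate}
\item $\err(Q,J)\ge\kappa n^{-e_1}$, where $J$ is the poverty gap or the Shorrocks--Thon index;
\item $\err(Q,J)\ge\kappa n^{-e_2}$, where $J$ is the headcount ratio, Sen's index or a Kakwani index;
\item $\sup_J\err(Q,J)\ge\kappa n^{-e_3}$, where $J$ runs over the indices with $c=1$ that satisfy (H3).
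\end{enumerate}
\end{theorem}

As $r\downarrow0$, every exponent stays above $1/2$. Nevertheless no rate survives at $r=0$.

\begin{theorem}\label{zero}
For every $n\ge1$ and $0<\delta<1$ there is a population with continuous rank paths and $\mathbb E(U(t)-U(s))^2\le|t-s|$ in which any $n$ households all have rank at most $\delta$ at some common date. In particular, for $Y=U$ and $Z=1/2$, every panel of size $n$ has error at least $1/2-2\delta$ for each of the named indices.
\end{theorem}

\begin{remark}
Take $r=1$. To follow all indices to within $\varepsilon$ takes, in the worst case, of the order of $\varepsilon^{-4/3}$ weighted households or $\varepsilon^{-10/7}$ equally weighted ones. Independent sampling needs order $\varepsilon^{-2}$. The Sen and Shorrocks--Thon indices have the same rate under independent sampling, but their optimal rates are $n^{-5/6}$ and $n^{-3/2}$.
\end{remark}

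\begin{remark}
Listed in random order, the households of the self-weighting design each have law $P$. Thus only the independence assumed in \cite{ls} has been given up. For the named indices, the finite-sample formula of \cite{ls} differs from \eqref{gpi} by $O(1/n)$, so the second row applies to it as well.
\end{remark}

\begin{remark}
The designs use the law of the income paths, as when a small panel is extracted from a register or from a simulation model. The lower bounds hold whatever information is used, so they also limit stratification, balancing, and calibration with nonnegative weights. They are minimax bounds: the unfavourable population depends on $n$.
\end{remark}

\section{PROOFS}

Put $\theta=1+r\in(1,2]$. The signs $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters, and $n$ is large except in the proof of Theorem \ref{zero}. We write $\sigma f=\int f\,d\sigma$. For a function $\psi$ on $[0,1]^2$ we write $\psi_t=\psi(t,U(t))$.

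We first reduce the indices to linear statistics. This is a deterministic counterpart of the representation in \cite{ls}.

\begin{lemma}\label{lin}
Suppose that $D=\sup_{t,u}|F_t(u)-u|\le\beta/2$. Then $\err(Q,J)\lesssim D$ for every index satisfying (H3). If $J$ is regular, there is a function $\psi$, independent of $Q$, with supremum and Lipschitz constant $\lesssim1$, such that
\[
|J(Q,t)-J(P,t)|\lesssim|(Q-P)\psi_t|+|\hat p_t-p_t|+D^2 .
\]
The middle term can be omitted if $J$ is smooth.
\end{lemma}

\begin{proof}
Let $\gamma_t(u)=d(g(t,u))$. Let $\nu_t$ be the measure on $[0,p_t]$, of mass at most one, with $\nu_t([u,p_t])=\gamma_t(u)$. By Fubini's theorem,
\begin{equation}\label{rep}
J(Q,t)=\int W(\hat p_t,F_t(u))\,\nu_t(du).
\end{equation}
This gives the first assertion. The constant part $d(0)$ of $d$ contributes $d(0)W(\hat p_t,\hat p_t)$, so for the second we may assume $d(0)=0$. Taylor's formula at $(p_t,u)$ gives the inequality with
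\[
\psi(t,v)=-\int_v^1c(p_t,u)\,\gamma_t'(u)\,du ,
\]
where $c=\partial_yW$ has been extended to a Lipschitz function on the square. The middle term comes from $\partial_xW$, which vanishes for a smooth index.

Clearly $\psi$ is bounded and Lipschitz in $v$. Replacing $p_t$ by $p_s$ changes it by $O(|t-s|)$. Replacing $\gamma_t$ by $\gamma_s$ changes it by $O(\sup|\gamma_t-\gamma_s|)=O(|t-s|)$, as one sees by integrating by parts.
\end{proof}

\noindent\textbf{Discretization.} Let $V_j=\sum_I(\operatorname{osc}_IU)^2$, the sum being over the dyadic time intervals of length $2^{-j}$. By continuity, $\operatorname{osc}_IU$ is at most twice the sum over $i\ge j$ of the largest absolute increment of $U$ over a dyadic subinterval of $I$ of length $2^{-i}$. By (H1), its $L^2(P)$ norm is $\lesssim\sum_{i\ge j}(2^{i-j}2^{-i\theta})^{1/2}\lesssim2^{-j\theta/2}$. Hence $PV_j\lesssim2^{-jr}$.

Let $\ell=O(\log n)$ be the least integer with $2^{-\ell r}\le n^{-6}$, and let $\mathcal T=2^{-\ell}\mathbb Z\cap[0,1)$. Our intermediate measures will satisfy
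\begin{equation}\label{energy}
QV_j\lesssim2^{-jr},\qquad0\le j\le\ell .
\end{equation}

Let $h_*$ be the power of $2$ in $(\frac1{2n},\frac1n]$. The ramp $\phi_{h,s}(u)=\min\{1,(s+h-u)_+/h\}$ satisfies
\begin{equation}\label{sand}
1_{(u\le s)}\le\phi_{h,s}(u)\le1_{(u\le s+h)} .
\end{equation}
For a signed measure $\sigma$, put $D_i(\sigma)=\max\{|\sigma\psi_t|:t\in\mathcal T,\ \psi\in\mathcal F_i\}$, where
\begin{itemize}
\item $\mathcal F_1$ consists of the functions given by Lemma \ref{lin} for $J\in\mathcal J$;
\item $\mathcal F_2$ consists of the two functions $\phi_{h_*,s}(u)$ with $s=p_t$ and $s=p_t-h_*$;
\item $\mathcal F_3$ consists of the functions $\phi_{h_*,s}(u)$ with $s\in h_*\mathbb Z\cap[0,1)$.
\end{itemize}
By \eqref{sand}, for $t\in\mathcal T$ and any interval $I$ of length at least $h_*$,
\begin{equation}\label{mass}
Q(U(t)\in I)\lesssim|I|+D_3(Q-P).
\end{equation}

\medskip
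\noindent\textbf{One thinning step.} We use the partial colouring method of Beck \cite{beck} and Spencer \cite{spencer}. Define the \emph{cost} of a constraint $|\langle x,w\rangle|\le\tau$ on $x\in\mathbb R^m$ as $\exp(-\tau^2/(16|w|^2))$, or as $0$ if $w=0$.

Lovett and Meka \cite[Theorem 4]{lm} proved the following; we have let their approximation parameter tend to zero, by compactness. Given finitely many constraints of total cost at most $m/16$ and a point $x_0\in[-1,1]^m$, there is $x\in[-1,1]^m$ such that $x-x_0$ satisfies the constraints and at least $m/2$ coordinates of $x$ equal $\pm1$.

\begin{lemma}\label{col}
If the total cost is at most $m/64-1$, some $x\in[-1,1]^m$ satisfies the constraints with every $\tau$ doubled, and has at least $m/4$ coordinates equal to $1$ and at least $m/4$ equal to $-1$.
\end{lemma}

\begin{proof}
Add the constraint $\sum x_i=0$, which costs $1$, and apply the theorem with $x_0=0$. If more than $m/4$ coordinates remain in $(-1,1)$, apply it again to those coordinates, starting from their current values. Restricting the vectors $w$ does not increase the costs. Now at most $m/4$ coordinates lie in $(-1,1)$. Since $\sum x_i=0$, the numbers of $1$'s and of $-1$'s differ by at most $m/4$, while their sum is at least $3m/4$.
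\end{proof}

In the next two lemmas, $Q=\sum q_i\delta_{\omega_i}$ is a finitely supported probability measure satisfying \eqref{energy}. We are given a set $S$ of $m\ge\log^2n$ atoms, a number $0<a\le1/m$, and real numbers $a_i$ with $|a_i|\le\min(q_i,a)$ for $i\in S$. For $x\in[-1,1]^S$ put
\[
\sigma=\sum_{i\in S}x_ia_i\delta_{\omega_i}.
\]
Both $Q+\sigma$ and $Q-\sigma$ are nonnegative. The condition $|\sigma f|\le\tau$ is a constraint on $x$, whose vector has squared length
\begin{equation}\label{norm}
[f]^2:=\sum_{i\in S}a_i^2f(\omega_i)^2\le\min\Bigl\{a\,Qf^2,\ a^2\sum_{i\in S}f(\omega_i)^2\Bigr\}.
\end{equation}
Its cost is at most $16[f]^2/\tau^2$. The following lemma passes from one date to all dates.

\begin{lemma}\label{time}
Let $\Psi$ be a finite family such that the map $(t,u)\mapsto(\psi(t,u))_{\psi\in\Psi}$ is bounded by $L$ and $L$-Lipschitz for the Euclidean norm. Let $\tau>0$, and let $A$ be the maximum over $t\in\mathcal T$ of the total cost of the constraints $|\sigma\psi_t|\le\tau$, $\psi\in\Psi$. There is a finite set of constraints, of total cost
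\[
\lesssim A^{r/\theta}(aL^2/\tau^2)^{1/\theta},
\]
which implies $|\sigma\psi_t|\lesssim\tau$ for all $\psi\in\Psi$ and $t\in\mathcal T$.
\end{lemma}

\begin{proof}
Put $B=aL^2/\tau^2$. We may assume $A>0$. By \eqref{norm}, $A\le16B$, so there is an integer $j_0\ge0$ with $2^{j_0\theta}\asymp B/A$. For $t\in\mathcal T$ let $t_j=2^{-j}\lfloor2^jt\rfloor\in\mathcal T$. Impose, without repetitions,
\[
|\sigma\psi_{t_{j_0}}|\le\tau,\qquad
|\sigma(\psi_{t_{j+1}}-\psi_{t_j})|\le\tau2^{-(j-j_0)r/4}\quad(j_0\le j<\ell).
\]
Summing gives $|\sigma\psi_t|\lesssim\tau$.

The first group of constraints costs at most $2^{j_0}A$. At level $j$, each dyadic interval of length $2^{-j}$ contains one pair $t_j\ne t_{j+1}$. The squared lengths at that level therefore sum to $\lesssim aL^2(QV_j+2^{-j})\lesssim aL^22^{-jr}$, and the level costs $\lesssim B2^{-jr}2^{(j-j_0)r/2}$. The total cost is $\lesssim2^{j_0}A+2^{-j_0r}B\asymp A^{r/\theta}B^{1/\theta}$.
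\end{proof}

Put $\eta=1/100$ and
\[
m_1=\max\{m,a^{-1/(\theta+1)}\},\qquad m_3=\max\{m,a^{-3/(\theta+3)}\},
\]
\[
h_2=m^{-\theta/3},\qquad h_3=(a^r/m_3)^{1/(\theta+2)} .
\]

\begin{lemma}\label{step}
There is $x\in[-1,1]^S$, with at least $m/4$ coordinates equal to each of $1$ and $-1$, such that $\sigma1=\sigma V_0=\dots=\sigma V_\ell=0$ and
\begin{itemize}
\item[(i)] $D_1(\sigma)^2\lesssim a\,m_1^{-\theta}(m/m_1)^{1/2}$;
\item[(ii)] $D_2(\sigma)^2\lesssim ah_2$, provided that $D_3(Q-P)\le n^{-1/13}\max(h_2,h_*)$;
\item[(iii)] $D_3(\sigma)^2\lesssim ah_3(m/m_3)^\eta$, provided that $D_3(Q-P)\le n^{-1/13}\max(h_3,h_*)$.
\end{itemize}
\end{lemma}

\begin{proof}
The equalities cost at most $\ell+2=o(m)$. It is enough to obtain each of (i)--(iii) from Lemma \ref{time} with cost bounds that total $O(m)$. Indeed, multiplying every $\tau$ by a large constant $M$ divides these bounds by at least $M^{2/\theta}$, and Lemma \ref{col} then applies.

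For a family $\Psi$ write $v=\max_{t\in\mathcal T,\psi\in\Psi}[\psi_t]^2$. For every fixed $b\ge0$ we have $e^{-1/(16y)}\lesssim y^b$ on $(0,\infty)$. Thus, for every fixed $b\ge0$, the cost bound of Lemma \ref{time} is
\begin{align}
&\lesssim(v/\tau^2)^b\,(aL^2/\tau^2)^{1/\theta}&&\text{if }\#\Psi\lesssim1,\label{c1}\\
&\lesssim(v/\tau^2)^b\,(a^2m/\tau^2)^{r/\theta}(aL^2/\tau^2)^{1/\theta}&&\text{if }\textstyle\sum_{\psi\in\Psi}\psi^2\lesssim1.\label{c2}
\end{align}
For the second bound we used $\sum_\psi[\psi_t]^2\lesssim a^2m$.

\emph{Proof of (i).} Take $\Psi=\mathcal F_1$, $y=m/m_1$ and $\tau^2=am_1^{-\theta}y^{1/2}$. The bound \eqref{c1} is $\lesssim(v/\tau^2)^bm_1y^{-1/2}$. If $y=1$, take $b=0$. If $y<1$, then $am_1^{-\theta}=a^2m_1$ and $v\lesssim a^2m$, so $v/\tau^2\lesssim y^{1/2}$. Taking $b=3$ gives the cost $O(m_1y)=O(m)$.

\emph{Decomposition of the ramps.} Let $h$ run over the powers of $2$ in $[h_*,1]$. For (ii), let $\Psi_1$ consist of the $\phi_{1,s}$ and, for $h<1$, let $\Psi_h$ consist of the $\phi_{h,s}-\phi_{2h,s}$, where $s=p_t$ or $s=p_t-h_*$. For (iii), let $\Psi_1=\{\phi_{1,0}\}$ and
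\[
\Psi_h=\{\phi_{h,s}-\phi_{2h,\,2h\lfloor s/(2h)\rfloor}:s\in h\mathbb Z\cap[0,1)\},\qquad h<1 .
\]
In either case ($i=2$ or $3$), each member of $\mathcal F_i$ is a sum of one member of each $\Psi_h$. These members are bounded by one and, at a given date, vanish on $[0,1]$ outside an interval of length $2h$. At most two members of $\Psi_h$ are nonzero at any point, and $L\lesssim1/h$.

Put $z=h/h_i$ and $\bar z=\min(z,1/z)$. If $z<1$, then $h_i>h_*$ and $z\ge1/(2n)$. So \eqref{mass}, \eqref{norm} and the proviso give
\begin{equation}\label{var}
v\lesssim a(h+n^{-1/13}h_i)\lesssim ah_iz^{1/13}\qquad(z<1).
\end{equation}
Any fixed positive power of $\bar z$ has a bounded sum over $h$.

\emph{Proof of (ii).} For $\Psi_h$ take $\tau^2=ah_2\bar z^\eta$. The tolerances sum to $O(\sqrt{ah_2})$. The bound \eqref{c1} is $\lesssim(v/\tau^2)^b\,m\,(z^2\bar z^\eta)^{-1/\theta}$. For $z\ge1$, the choice $b=0$ gives $O(mz^{-1/2})$. For $z<1$, \eqref{var} and a large $b$ give $O(mz)$. The sum is $O(m)$.

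\emph{Proof of (iii).} Put $y=m/m_3$, and for $\Psi_h$ take $\tau^2=ah_3(y\bar z)^\eta$. The tolerances sum to $O(\sqrt{ah_3y^\eta})$. Since $h_3^{\theta+2}=a^r/m_3$ and $m\le m_3$, the bound \eqref{c2} is
\begin{equation}\label{c3}
\lesssim(v/\tau^2)^b\,m_3\,(y\bar z)^{-\eta}z^{-2/\theta}.
\end{equation}
Let $w=\min(y,z)\le1$. If $z\ge w^{-3}$, then $z\ge1$ and $y=w\ge z^{-1/3}$. With $b=0$, \eqref{c3} is at most $m\,y^{-1-\eta}z^{\eta-1}\le mz^{-1/2}$.

If $z<w^{-3}$, then $w<1$ and $y\bar z\ge w^4$. Moreover $v\lesssim ah_3w^{1/13}$. When $w=z$, this is \eqref{var}. When $w=y$, we have $m_3=a^{-3/(\theta+3)}$, hence $h_3=am_3$ and $v\le a^2m=ah_3y$. It follows that $v/\tau^2\lesssim w^{1/13-4\eta}$, a positive power of $w$. As $z\ge w$, a large $b$ makes \eqref{c3} $\lesssim m_3w^4\le m\bar z$. Again the sum is $O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
The law of $U$ on $C([0,1])$ is tight. Up to a null set, we can therefore split $\Omega$ into finitely many cells $\Omega_i$ of positive mass, on each of which the rank paths are uniformly within $\varepsilon$ of each other, apart from at most one exceptional cell of mass at most $\varepsilon$. Pick $\omega_i\in\Omega_i$ and start from $Q=\sum P(\Omega_i)\delta_{\omega_i}$. We take $\varepsilon\le n^{-3}$ so small that \eqref{energy} holds and $D_i(Q-P)\le n^{-2}$ for $i=1,2,3$.

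We repeatedly apply Lemma \ref{step} and replace $Q$ by $Q\pm\sigma$, choosing the sign by a fair coin. The exceptional atom is never put in $S$. The total mass and the numbers $QV_j$ do not change, and every weight is a martingale. Reweighting by partial colourings is a known way to sparsify (see \cite{rr}), and a martingale followed by a final rounding is also the scheme of the cube method \cite{dt}.

\emph{First phase.} While $Q$ has $m'>n$ atoms, let $S$ consist of $m=\lfloor m'/3\rfloor\ge n/4$ atoms of weight at most $a=1/m$, and take $a_i=-q_i$. Whichever sign is drawn, at least $m/4$ atoms disappear. Thus $m'$ decreases geometrically. Here $m_1=m_3=m$ and $h_3=m^{-\theta/(\theta+2)}\ge h_2$.

We check the provisos by induction. If they held at all earlier steps, summing (iii) gives
\[
D_3(Q-P)\lesssim n^{-2}+m^{-(\theta+1)/(\theta+2)}\lesssim n^{-2}+n^{-1/12}h_2 ,
\]
because $\frac{\theta+1}{\theta+2}-\frac\theta3\ge\frac1{12}$ for $1<\theta\le2$. So both hold at the current step, for large $n$. At the end $Q$ has at most $n$ atoms, and summing (i)--(iii) shows that $D_1,D_2,D_3$ of $Q-P$ are respectively
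\[
O(n^{-(\theta+1)/2}),\qquad O(n^{-(\theta+3)/6}),\qquad O(n^{-(\theta+1)/(\theta+2)}).
\]
These are the rates of the first row.

\emph{Second phase (self-weighting panels only).} Take $a=1/n$. Let $S$ consist of the nonexceptional atoms whose weights are not multiples of $1/n$, and let $q_i+a_i$ be a multiple nearest to $q_i$. Continue while $m=\#S\ge\log^2n$. Each step removes at least a quarter of the atoms from $S$.

The bounds (i) and (iii) grow geometrically until $m$ passes $n^{1/(\theta+1)}$ and $n^{3/(\theta+3)}$ respectively, and then decay geometrically. Also $h_3\ge n^{-\theta/(\theta+2)}\ge n^{-1/2}$. By induction, the error accumulated before a step, first phase included, satisfies
\[
D_3(Q-P)\lesssim\sqrt{ah_3}\le n^{-1/4}h_3 .
\]
So the proviso of (iii) always holds. The total errors have the order of the bounds at their peaks:
\[
D_1(Q-P)^2\lesssim n^{-1-\theta/(\theta+1)},\qquad D_3(Q-P)^2\lesssim n^{-1-\theta/(\theta+3)} .
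\]
These are the rates $e_1$ and $e_3$ of the second row.

\emph{Conclusion.} The members of the $\mathcal F_i$ are bounded and $O(n)$-Lipschitz, and $QV_\ell+PV_\ell\lesssim n^{-6}$. So our bounds on $|(Q-P)\psi_t|$ extend from $\mathcal T$ to $[0,1]$ with an extra $O(n^{-2})$.

In the self-weighting case, at most $\log^2n+1$ of the numbers $nq_i$ are not integers. Round them up or down by systematic sampling, which preserves their sum and their expectations. This adds $O(n^{-1}\log^2n)$ to the errors, which is negligible in the second row.

Finally, replace each $\omega_i$ by a draw from $P(\cdot\mid\Omega_i)$, or by $nq_i$ independent draws in the self-weighting case. Since $\mathbb Eq_i=P(\Omega_i)$, the resulting panel has mean $P$. The errors change by $O(n\varepsilon)$, plus a constant times the exceptional weight. That weight is at most $\varepsilon$ in the first row and $1/n$ in the second.

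By \eqref{sand}, we now have $D\lesssim n^{-e_3}$ and $\sup_t|\hat p_t-p_t|\lesssim n^{-e_2}$. In the second row the latter bound follows from the former. In both rows $2e_3\ge e_1\ge e_2$, so Lemma \ref{lin} completes the proof.
\end{proof}

\medskip
\noindent\textbf{Shuffles.} Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $\{x\}$ for its fractional part. If $x$ is uniform modulo one, then $2\|x\|$ is uniform on $[0,1]$.

After enlarging the probability space, any two uniform variables $\xi_0,\xi_1$ on $[0,1]$ can be joined in unit time, at speed at most $4$, through uniform variables. The construction follows Brenier's generalized flows \cite{bre}. Let $x_i=\pm\xi_i/2$ with an independent random sign, and let $\zeta$ be an independent uniform variable. Then $\{\zeta-x_i\}$ is independent of $x_i$. Hence $s\mapsto2\|x_i+s\{\zeta-x_i\}\|$ runs from $\xi_i$ to $2\|\zeta\|$ through uniform variables. Follow the first path and then the reverse of the second.

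Let $B$ be a group of households with ranks $u_0+h\xi$, where $\xi$ is uniform on $(0,1]$ given $B$. Let $N\ge2$ be a power of $2$, and give each household an independent uniform type $X\in\{1,\dots,N\}$. Let $\chi_0=1,\chi_1,\dots,\chi_{N-1}$ be the rows of a Hadamard matrix, viewed as functions of $X$. To \emph{shuffle} $B$ is to lead it, by rescaled paths of the above kind and in equal time steps, through the configurations
\[
u_0+\tfrac h2\xi+\tfrac h4(1\pm\chi_j),\qquad1\le j<N,
\]
and back to its initial position. We call the corresponding dates $t_j^\pm$. The ranks of $B$ stay uniform on $[u_0,u_0+h]$ throughout.

Two estimates will be used. The first is a form of the classical Hadamard bound (see \cite{spencer}). If a nonnegative measure $\lambda$ on $B$ is carried by at most $N/2$ points, then $\sum_{j\ge0}(\lambda\chi_j)^2=N\sum_x\lambda(X=x)^2\ge2\lambda(B)^2$. Therefore
\begin{equation}\label{had}
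\max_{j\ge1}|\lambda\chi_j|\ge\lambda(B)/\sqrt N .
\end{equation}
For the second, suppose that each household stays in an interval of length $h$ and has speed $\lesssim hM$. Suppose also that, for any two dates, the households whose ranks differ have mass $\lesssim\mu$. Then
\begin{equation}\label{mob}
\mathbb E(U(t)-U(s))^2\lesssim\mu h^2\min(1,M|t-s|)^2\le\mu h^2M^\theta|t-s|^\theta .
\end{equation}
So (H1) holds if $\mu h^2M^\theta\lesssim1$.

\begin{proof}[Proof of Theorem \ref{low}]
Let $\epsilon$ be the error to be bounded from below. We may assume that it is less than a small constant. Initial ranks lie in $(0,1]$, and households stay still unless we move them. Hypothesis (H2) will be clear in each construction.

\emph{Statement (1).} Take $Y=U$. On the time interval $[0,\frac14]$ nobody moves, and the line falls linearly from $\frac34$ to $\frac14$, where it then stays. Afterwards only the group $E=\{U(0)\le\frac14\}$ moves, within $[0,\frac14]$. By \eqref{rep},
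\[
J(Q,t)=\frac1{p_t}\int_0^{p_t}W(F_t(u))\,du,\qquad W(y)=y\ \text{ or }\ W(y)=2y-y^2 .
\]
The date $\frac14$ gives $2Q(E)\ge\frac18-\epsilon$. For the Shorrocks--Thon index, the date $0$ gives $\frac23W(Q(E))\le\frac9{16}+\epsilon$, so $Q(E)$ is also bounded away from one. Hence, for $s,t\ge\frac14$,
\begin{equation}\label{diff}
J(Q,s)-J(Q,t)=4\int_E\int_{U(s)}^{U(t)}\rho(u)\,du\,dQ ,
\end{equation}
where $\rho=1$ or $\rho=2-F_s-F_t$, and $\rho\asymp1$ on $[0,\frac14]$. The left side is at most $2\epsilon$ in absolute value.

Suppose that a group $B\subset E$ is shuffled with width $h$, or that several parts of $B$ are shuffled with width $h$ on the same timetable. The unordered pair of positions of a household at the dates $t_j^\pm$ does not depend on $j$, and therefore neither does $\rho$. So the right side of \eqref{diff} at these dates is $\pm Q(f\chi_j1_B)$, where $f\asymp h$ does not depend on $j$. If $B$ contains at most $N/2$ panel members, \eqref{had} gives
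\begin{equation}\label{l1}
\epsilon\gtrsim h\,Q(B)/\sqrt N .
\end{equation}

For weighted panels, take $2n\le N<4n$ and $R=\lceil N^{\theta/2}\rceil$. Cut $E$ into $R$ rank bands of width $h=1/(4R)$, and shuffle them simultaneously during $[\frac14,1]$. Then (H1) holds by \eqref{mob}, and \eqref{l1} with $B=E$ gives $\epsilon\gtrsim n^{-(\theta+1)/2}$.

For self-weighting panels, let $\mu=n^{-\theta/(\theta+1)}$ and $B=\{U(0)\le\mu\}$. Move $E$ at bounded speed to the configuration $U(0)-\mu+\frac141_B$ at date $\frac12$. Move it next to a configuration, at date $\frac34$, in which each of $B$ and $E\setminus B$ is uniform on $(0,\frac14]$. During $[\frac34,1]$, shuffle $B$ alone with $h=\frac14$ and $N\asymp\mu n$. Since $\mu N^\theta\asymp1$, (H1) holds.

If $\epsilon$ exceeds a small multiple of $\mu$, we are done, as $\mu\ge\sqrt{\mu/n}=n^{-e_1}$. Otherwise, apply \eqref{diff} to the dates $\frac14$ and $\frac12$. It gives
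\[
|\alpha Q(B)-\alpha'\mu\,Q(E\setminus B)|\le2\epsilon\qquad\text{for some }\alpha,\alpha'\asymp1 .
\]
Hence $Q(B)\asymp\mu$, with constants independent of $N$. We may thus fix $N\asymp\mu n$ in advance so that $nQ(B)\le N/2$. Then \eqref{l1} gives $\epsilon\gtrsim\sqrt{\mu/n}$.

\emph{Statement (2).} Take $R$ consecutive rank bands of width $h$, starting at $\frac14$, with $Rh\le\frac12$. Split time into $R$ equal periods. In the first third of period $i$, let $p_t$ move linearly from the lower end of band $i$ to its midpoint. In the second third, shuffle that band. In the last third, let $p_t$ move to its upper end. By \eqref{mob}, (H1) holds if
\begin{equation}\label{budget}
h^3(RN)^\theta\lesssim1 .
\end{equation}
Take $G_t^{-1}(u)=\min(4u,1)+u/n$ and $Z(t)=G_t^{-1}(p_t)$, so that $g(t,u)=(1-4u)_++O(1/n)$. We claim that
\begin{equation}\label{phi}
J(Q,t)=\Phi_Q(\hat p_t)+O(1/n),\qquad\Phi_Q'\asymp1\ \text{ on }[F_0(\tfrac14),1],
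\end{equation}
where $\Phi_Q$ does not depend on $t$, and that the same holds for $P$.

For the headcount this is trivial. For the Kakwani index, $F_t(u)=F_0(u)$ when $u<\frac14$, so we can take $\Phi_Q(x)=4\int_0^{1/4}W(x,F_0(u))\,du$. Here
\[
W(x,y)\le(k+1)y,\qquad\partial_xW(x,y)=k(k+1)\int_0^{y/x}s(1-s)^{k-1}ds .
\]
As $\epsilon$ is small, the first relation gives $\int_0^{1/4}F_0\gtrsim1$. The second gives $y^2\lesssim\partial_xW\le1$. This proves \eqref{phi}.

Put $\epsilon'=\epsilon+1/n$, and suppose that $\epsilon'$ is less than a small multiple of $h$. Compare the dates at which $p_t$ is at the two ends of a band $B$. By \eqref{phi}, $Q(B)\asymp h$, with constants independent of $N$. At the dates $t_j^\pm$ of that band, the true indices agree and the panel headcounts differ by $|Q(\chi_j1_B)|$. If $B$ contains at most $N/2$ panel members, \eqref{had} and \eqref{phi} give
\[
\epsilon'\gtrsim h/\sqrt N .
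\]
This conclusion is obvious if $\epsilon'$ is not less than a small multiple of $h$.

For weighted panels take $R=\lceil n^{\theta/3}\rceil$, $h=1/(2R)$ and $2n\le RN<4n$. Some band contains at most $n/R\le N/2$ members. For self-weighting panels take $R=1$, $h=n^{-\theta/(\theta+3)}$, and $N\asymp hn$ so large that $Q(B)\asymp h$ implies $nQ(B)\le N/2$. In both cases \eqref{budget} holds and $\epsilon'\gtrsim\sqrt{h/n}\asymp n^{-e_2}$. Since $e_2<1$, the same bound holds for $\epsilon$.

\emph{Statement (3).} For self-weighting panels, this follows from the case of the headcount. For weighted panels, use the population with $R=\lceil N^{\theta/2}\rceil$ simultaneously shuffled bands from Statement (1), now with $N\asymp n^{2/(\theta+2)}$ and $RN\ge2n$. Letting $d$ tend to step functions shows that $|F_t(u)-u|\le\epsilon$ for $u\le\frac14\le t$.

Some band $B$ contains at most $N/2$ members, and $Q(B)\ge h-2\epsilon$. The values of $F_t$ at its midpoint at the dates $t_j^\pm$ differ by $|Q(\chi_j1_B)|$. By \eqref{had}, $2\epsilon\ge(h-2\epsilon)/\sqrt N$. Hence $\epsilon\gtrsim N^{-(\theta+1)/2}\asymp n^{-(\theta+1)/(\theta+2)}$.
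\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
We use randomly translated spikes. Translates of a fixed function are a familiar source of counterexamples under second moment conditions on increments; compare Hahn \cite{hahn}.

For every $0<\varepsilon<\frac12$ there is a continuous $1$-periodic $f:\mathbb R\to[0,1]$ with
\[
f(0)=1,\qquad f(x)=0\ \text{ if }\|x\|\ge\varepsilon,\qquad\int_0^1(f(x+y)-f(x))^2dx\le\varepsilon|y| .
\]
Indeed, a tent of height one and half-width $b$ has $L^2$ increments $\lesssim\min(|y|/\sqrt b,\sqrt b)$. The sum of these bounds over $b=\varepsilon4^{-i}$, $i\ge0$, is $\lesssim\sqrt{|y|}$. So the average of sufficiently many such tents will do. Call it an $\varepsilon$-spike.

Put $\alpha=\delta/(6n)$ and split time into $R=n^2$ equal slots. Let $e:[0,1]\to[0,1]$ be a Lipschitz function that vanishes at the ends of the slots and equals one on their middle halves. A household is a pair $(\xi,\zeta)$, uniform on $[0,1)^2$. In slot $k$, its phase is $z=\zeta+k\xi/(2R)$ and its rank is
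\[
U(t)=2\|\xi+e(t)S_n(t,z)\|,\qquad S_j(t,z)=\sum_{i\le j}f_i(M_it+z).
\]
Modulo one, $z$ is uniform and independent of $\xi$. Thus $U(t)$ is uniform, and its paths are continuous.

The parameters are chosen in order. Take $M_j\ge4nR$ so large that $S_{j-1}$ changes by at most $\alpha$ when $t$ or $z$ changes by at most $1/M_j$. Then let $f_j$ be an $\varepsilon_j$-spike, where
\[
2\varepsilon_j<\min\{1/M_j,\ \alpha/(4R),\ 1/n\},
\]
and where $\varepsilon_j$ is so small that the $L^2$ increments of $e(t)f_j(M_jt+z)$ are at most $|t-s|^{1/2}/(2n)$. This is possible within each slot, and hence across slots, since the process vanishes at their ends. It follows that $\mathbb E(U(t)-U(s))^2\le|t-s|$.

Now take any $n$ households. Consider two of them with $|\xi-\xi'|>\alpha$. Their phase differences in distinct slots are more than $\alpha/(2R)$ apart modulo one. So their phases are within $\alpha/(4R)$ in at most one slot. There are fewer than $R$ pairs, so in some slot
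\begin{equation}\label{slot}
\|z_i-z_j\|\le\alpha/(4R)\quad\text{implies}\quad|\xi_i-\xi_j|\le\alpha .
\end{equation}
Let $t_0$ be the midpoint of that slot. We construct $t_j\in[t_{j-1},t_{j-1}+1/M_j]$ such that
\begin{equation}\label{ind}
\|\xi_i+S_j(t_j,z_i)\|\le3j\alpha\qquad\text{for all }i\le j .
\end{equation}
On the interval allowed for $t_j$, the number $M_jt$ takes every value modulo one, while $S_{j-1}$ changes by at most $\alpha$.

Suppose first that $\|z_j-z_i\|\le2\varepsilon_j$ for some $i<j$. By \eqref{slot}, the choice of $M_j$ and the induction hypothesis,
\[
\|\xi_j+S_{j-1}(t_{j-1},z_j)\|\le3(j-1)\alpha+2\alpha .
\]
Since $2n\varepsilon_j<1$, we can choose $t_j$ so that the $j$th spike vanishes for all $n$ households. Then \eqref{ind} holds.

Otherwise, choose $t_j$ so that $\|M_jt_j+z_j\|\le\varepsilon_j$ and
\[
\xi_j+S_{j-1}(t_{j-1},z_j)+f_j(M_jt_j+z_j)\in\mathbb Z .
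\]
This is possible because the spike takes every value in $[0,1]$. The $j$th spike then vanishes for the earlier households, and \eqref{ind} holds again.

Finally, $t_n-t_0\le1/(4R)$, so $e(t_n)=1$. At the date $t_n$, all $n$ ranks are at most $6n\alpha=\delta$. For $Y=U$ and $Z=1/2$, each named index of the panel is then at least $1-2\delta$, while that of the population is at most $1/2$.
\end{proof}

\end{document}
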